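\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{cite,amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\ii}{\mathrm i}
\newcommand{\bd}{\bar\delta}

\begin{document}

\title{\LARGE\bf Sharp Noise Amplification Rates for Vector-Valued Kernel Ridge Regression with Differential Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Operator-valued kernels can enforce the physical laws that couple the outputs of a system, but little is known about what this does to accuracy under bounded noise. In this paper, we study the pointwise worst-case error for fields that solve a homogeneous linear system of partial differential equations with constant coefficients, given samples with noise of norm at most $\bd$. Consider a symmetric hyperbolic system in $q\ge2$ space dimensions, with initial data in a ball of the Sobolev space of order $r+q/2$, and suppose that some eigenvalue of its symbol has a Hessian of rank $q-1$ somewhere. We prove that every linear estimator whose output solves the system has error at least of order $\bd^{2r/(2r+q-1)}$, however many samples it uses. Kernel ridge regression with suitable inputs and regularization attains this rate, with no condition on eigenvalue multiplicities. For non-algebraic constraints of constant rank, such as incompressibility, and Mat\'ern-type kernels, the sharp rate is $\bd\log(1/\bd)$. In both cases, independent scalar regressions that ignore the coupling attain $O(\bd)$. So does a nonlinear estimator that solves the system, but its Lipschitz constant necessarily diverges as $\bd\to0$.
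\end{abstract}

\section{Introduction}
Kernel methods are attractive for robust control because their predictions come with guarantees. If the unknown function has bounded norm in a reproducing kernel Hilbert space (RKHS) and the noise is bounded, the prediction error can be bounded at each input without a probabilistic model \cite{maddalena,scharnhorst}. Lahr et al.\ \cite{lahr} obtain tight directional bounds for several outputs, and Wang and Jones \cite{wang} bound the error of kernel ridge regression (KRR) with outputs in a Hilbert space. The motivation given in \cite{wang} is that physical interactions couple the outputs, so that learning them separately should waste data and lose accuracy.

However, an upper bound for a given dataset does not tell us whether this is so. The question is most concrete when the coupling is a partial differential equation (PDE). There are then kernels whose RKHS contains only solutions, for instance divergence-free fields or electromagnetic waves \cite{narcowich,jidling,harkonen}. Under random noise and mean-square loss, knowledge of a PDE can improve learning rates, within limits that have been studied in detail \cite{doumeche24,doumeche26}. Robust control asks instead for pointwise accuracy against every admissible disturbance.

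Related obstructions are known in three communities. In worst-case $H_\infty$ identification, no linear algorithm is robustly convergent, whereas nonlinear algorithms can be \cite{partington,gu,chen}. In Banach space theory, Henkin \cite{henkin} showed that there is no bounded projection onto continuous gradient fields. Curc\u{a} and Wojciechowski \cite{curca} recently extended this qualitative result to a class of homogeneous constraints on the torus. In PDE theory, a symmetric hyperbolic system is well posed in the maximum norm only if its coefficient matrices commute \cite{brenner66}. The loss of derivatives is tied to curvature \cite{brenner73}, and sharp estimates are available when the eigenvalues are smooth or cross generically \cite{sss,kamotski}. These estimates concern the propagation of initial data. They do not exclude a better estimator that combines measurements from all of space-time.

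In this work, we show that enforcing the coupling can make every linear method polynomially less accurate than ignoring it. We treat homogeneous constant-coefficient equations and RKHSs of finite smoothness, and we place no restriction on the number or location of the samples. For symmetric hyperbolic systems with one point of maximal curvature, we determine the exact rate and show that KRR attains it (Theorem~\ref{thm:wave}). For Maxwell's equations with $H^2$ initial data, this rate is $\bd^{1/3}$, while independent scalar KRR attains $\bd$. The upper bound rests on an estimate for the propagator that allows arbitrary eigenvalue crossings. For general systems, and kernels that include all plane-wave directions, the loss is either bounded or at least logarithmic, and the logarithm is sharp for constant rank (Theorem~\ref{thm:log}). Finally, in the hyperbolic and constant-rank cases, a nonlinear estimator with samples in the region of interest can remove the loss, but only by becoming sensitive to its data (Theorem~\ref{thm:nonlinear}).

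\section{Preliminaries and Problem Formulation}
\subsection{Notation}
Inputs lie in $\R^d$ with $d\ge2$, and outputs lie in $\R^n$. Errors are measured on $\cX=[-1,1]^d$. We write $|\cdot|$ for the length of inputs and frequencies, and $\|\cdot\|$ for the Euclidean norm of outputs and the spectral norm of matrices. For a function $a$ on $\R^q$, let $a^\vee(z)=(2\pi)^{-q}\int e^{\ii\eta\cdot z}a(\eta)\,d\eta$. The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the PDE and the kernels.

\subsection{Vector-Valued RKHS with Differential Constraints}
Let $\cA=\sum_{|\beta|=k}A_\beta\partial^\beta$, where $k\ge1$ and the $A_\beta$ are real matrices with $n$ columns. The equation $\cA f=0$ is understood in the sense of distributions. Its symbol is $A(\xi)=\sum A_\beta\xi^\beta$, and $P(\xi)$ denotes the orthogonal projector onto $\ker A(\xi)$. A finite even measure $\mu$ on $\R^d\setminus\{0\}$ defines the kernel
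\begin{equation}\label{eq:kernel}
K(x,x')=\int e^{\ii\xi\cdot(x-x')}P(\xi)\,d\mu(\xi).
\end{equation}
Its RKHS $\cH$ consists of the real functions $f(x)=\int e^{\ii\xi\cdot x}P(\xi)g(\xi)\,d\mu(\xi)$, with norm $\|Pg\|_{L^2(\mu)}$. They all solve $\cA f=0$. The unit ball of $\cH$ is uniformly bounded and equicontinuous.

\begin{definition}
A \emph{patch} is a connected real-analytic submanifold $S$ of the unit sphere on which $\ker A$ has constant positive dimension. Let $\sigma$ be its volume measure, and let $r>0$. The kernel is \emph{$r$-rich on $S$} if $\mu$ dominates the image of $c\,u^{-2r-1}du\,d\sigma(\omega)$ on $[1,\infty)\times S$ under $(u,\omega)\mapsto u\omega$.
\end{definition}

Richness says that $\cH$ has smoothness at most $r$ in the directions of $S$. Our sharp results concern two families of kernels.

\emph{Symmetric hyperbolic systems.} Write $x=(t,z)$ with $z\in\R^q$ and $q=d-1\ge2$. Let $\cA=\partial_t-\sum_jF_j\partial_{z_j}$ with real symmetric $F_j$, and put $F(\eta)=\sum_j\eta_jF_j$. With $s=r+q/2$, define
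\begin{equation}\label{eq:KH}
\begin{gathered}
K(x,x')=\int e^{\ii\eta\cdot(z-z')}e^{\ii(t-t')F(\eta)}w(\eta)\,d\eta,\\
w(\eta)=(1+|\eta|^2)^{-s}.
\end{gathered}
\end{equation}
Then $\cH$ is the space of solutions with initial data in the Sobolev space $H^s$. The eigenvalues of $F(\eta)$ are analytic on the open dense set where the number of distinct eigenvalues is maximal. Let $\rho$ be the largest rank of their Hessians on this set. Homogeneity gives $\rho\le q-1$.

The kernel \eqref{eq:KH} has the form \eqref{eq:kernel}, where $\mu$ is the lift of $w\,d\eta$ to the graphs of the distinct eigenvalues. Near a point where the rank $\rho$ is attained, the graph is a cone over a patch of dimension $d-2$, and it has $\rho$ nonzero principal curvatures. Polar coordinates show that $K$ is $r$-rich on this patch.

\emph{Constraints of constant rank.} Suppose that the rank of $A(\xi)$ is constant for $\xi\ne0$, so that $P$ is smooth there. With $s=r+d/2$, take
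\begin{equation}\label{eq:KC}
d\mu=w(\xi)\,d\xi,\qquad w(\xi)=|\xi|^2(1+|\xi|^2)^{-s-1}.
\end{equation}
We call the constraint \emph{non-algebraic} if $P$ is not constant. The whole sphere is then a patch on which $K$ is $r$-rich.

\subsection{Problem Formulation}
We observe $y_i=f(x_i)+\delta_i$ at inputs $x_1,\dots,x_m\in\R^d$, which may lie outside $\cX$. The uncertainty model is that of \cite{wang}.

\begin{assumption}\label{as:bounds}
The ground truth and the noise satisfy $\|f\|_\cH\le\Gamma$ and $\|\delta_i\|\le\bd$ for all $i$, where $\Gamma,\bd>0$.
\end{assumption}

\begin{definition}
An estimator maps $(y_i)$ to a continuous function $\hat f:\cX\to\R^n$. It is \emph{structure-preserving} if $\cA\hat f=0$ in the interior of $\cX$ for all data. It is \emph{linear} if $\hat f(x)=\sum_iW_i(x)y_i$ for fixed matrix functions $W_i$.
\end{definition}

The main example is KRR, which returns
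\begin{equation}\label{eq:krr}
\hat f=\arg\min_{g\in\cH}\sum_{i=1}^m\|g(x_i)-y_i\|^2+\lambda\|g\|_\cH^2 .
\end{equation}
It is structure-preserving and linear. By the representer theorem \cite{micchelli}, its weights solve
\begin{equation}\label{eq:normal}
\lambda W_i(x)+\sum_jW_j(x)K(x_j,x_i)=K(x,x_i).
\end{equation}

Let $e(x)$ be the supremum of $\|\hat f(x)-f(x)\|$ under Assumption~\ref{as:bounds}. No valid error bound at $x$ can stay below $e(x)$ by a fixed margin for all admissible data. Our goal is to determine
\[
E_{\rm lin}=\inf\ \sup_{x\in\cX}e(x),
\]
where the infimum runs over all $m$, all inputs, and all structure-preserving linear estimators. We write $E_{\rm KRR}\ge E_{\rm lin}$ for the infimum restricted to \eqref{eq:krr} with $\lambda>0$.

\begin{remark}
Lower bounds on $E_{\rm lin}$ cover interpolation, weighted KRR, and Gaussian process means for \emph{any} kernel that enforces the PDE, as well as least squares in any basis of solutions. Hyperparameters may depend on the inputs, $\Gamma$, and $\bd$, but not on the measured outputs.
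\end{remark}

For a linear estimator, let $\Lambda(x)=\sum_i\|W_i(x)\|$, and let $b(x)$ be its worst-case error for exact data and $\|f\|_\cH\le1$. Then
\begin{equation}\label{eq:split}
\max\{\Gamma b(x),\bd\Lambda(x)/n\}\le e(x)\le\Gamma b(x)+\bd\Lambda(x).
\end{equation}
To obtain the term $\bd\Lambda/n$, take $f=0$, align each $\delta_i$ with the $j$-th row of $W_i(x)$, and average over $j$. Next, put $D_x(\xi)=\sum_iW_i(x)e^{\ii\xi\cdot(x_i-x)}-I$. By the description of $\cH$, $b(x)^2$ is the largest eigenvalue of $\int D_xPD_x^*\,d\mu$. Comparison with the trace gives
\begin{equation}\label{eq:bias}
b(x)^2\le\int\|D_x(\xi)P(\xi)\|^2d\mu(\xi)\le n\,b(x)^2.
\end{equation}

\section{Structure-Preserving Estimation}
\subsection{Linear Estimators}
We first show that a small bias forces large weights. Fix a structure-preserving linear estimator, and put $\bar b=\int_\cX b$ and $\bar\Lambda=\int_\cX\Lambda$. Let $\chi$ be a fixed smooth probability density supported in $|x|\le1/2$, and define
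\begin{equation}\label{eq:M}
M(\xi)=\sum_i\int\chi(x)W_i(x)e^{\ii\xi\cdot(x_i-x)}\,dx .
\end{equation}
This is a local version of the classical averaging of a projection over translations \cite{rudin}. By \eqref{eq:bias} and Minkowski's inequality, $\|(M-I)P\|_{L^2(\mu)}\le C\bar b$.

If $K$ is $r$-rich on $S$ and $N\ge1$, the image of $du\,d\sigma$ on $[1,2]\times S$ under $(u,\omega)\mapsto Nu\omega$ is at most $CN^{2r}\mu$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:accuracy}
\int_S\int_1^2\|(M(Nu\omega)-I)P(\omega)\|\,du\,d\sigma\le CN^r\bar b .
\end{equation}

\begin{proposition}\label{prop:power}
Suppose that $A(\xi)$ is injective for some $\xi$. Let $K$ be $r$-rich on a patch of dimension $d-2$ whose cone has $\rho\ge1$ nonzero principal curvatures at some point. Then every structure-preserving linear estimator satisfies
\[
N^{-\rho/2}\bar\Lambda+N^r\bar b\ge c,\qquad\forall N\ge1.
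\]
\end{proposition}
\begin{proof}
We average \eqref{eq:M} over the cone. Curvature produces cancellation except where $x$ is close to $x_i$, so we first use the PDE to remove this part of each integral.

The homogeneous polynomial $p=\det(A^\top A)$ is not identically zero, and it vanishes on the cone. Since $\operatorname{adj}(A^\top A)A^\top A=pI$, we have $p(\partial)W_i=0$. Consider the open part of the cone where $1<|\xi|<2$ and at least $\rho$ curvatures are nonzero. Choose a point there at which the order of vanishing $l\ge1$ of $p$ is smallest. The order equals $l$ on a small neighborhood $U$ of this point in the cone.

Let $\nu(\xi)$ be a smooth unit normal on $U$. The derivatives of $p$ of order $l-1$ vanish on $U$, so the $l$-th differential vanishes whenever one of its arguments is tangent. Hence
\[
p(\xi+\zeta)=p_0(\xi)(\nu\cdot\zeta)^l+O(|\zeta|^{l+1}),\qquad\xi\in U,
\]
where $p_0$ is smooth and, after shrinking $U$, bounded away from zero. Consequently, $p(\partial)(e^{-\ii N\xi\cdot x}\psi)$ is a nonzero constant multiple of $e^{-\ii N\xi\cdot x}\mathcal L\psi$, where
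\[
\mathcal L=(\nu\cdot\nabla)^l+N^{-1}\mathcal R .
\]
Here $\mathcal R$ is a differential operator in $x$ whose coefficients are independent of $x$, smooth in $\xi$, and polynomial in $1/N$. Thus
\begin{equation}\label{eq:weak}
\int W_i(x)e^{-\ii N\xi\cdot x}\mathcal L\psi(x)\,dx=0
\end{equation}
for every smooth $\psi$ with compact support in $|x|<1$.

The operator $\mathcal Jg(x)=\int_0^{\nu\cdot x}g(x-u\nu)\,du$ is a right inverse of $\nu\cdot\nabla$. Set
\[
\psi=\mathcal J^l\sum_{j=0}^{d-1}(-N^{-1}\mathcal R\mathcal J^l)^j\chi .
\]
Then $\chi-\mathcal L\psi=(-N^{-1}\mathcal R\mathcal J^l)^d\chi=O(N^{-d})$ on $\cX$. Fix a smooth $\phi$ that equals one on $|x|\le1/8$ and is supported in $|x|\le1/4$. Define
\[
\chi_i=\begin{cases}\chi-\mathcal L\big(\phi(\cdot-x_i)\psi\big),&|x_i|\le2/3,\\ \chi,&|x_i|>2/3.\end{cases}
\]
Each $\chi_i(x,\xi)$ is supported in $|x|<1$, and each of its derivatives in $\xi$ is bounded uniformly in $x$, $i$, and $N$. In both cases, $|\chi_i|\le CN^{-d}$ for $|x-x_i|<1/8$. By \eqref{eq:weak}, we may replace $\chi$ by $\chi_i$ in the $i$-th term of $M(N\xi)$.

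Let $\vartheta$ be a probability measure with a smooth, compactly supported density on $U$. On a hypersurface with at least $\rho$ nonzero principal curvatures, the Fourier transform of such a density decays with exponent $\rho/2$. The same holds for any smooth amplitude with this support, with a constant controlled by finitely many of its derivatives \cite{littman}, \cite[Ch.~VIII]{stein}. For $|x-x_i|\ge1/8$, we obtain
\[
\Big\|\int\chi_i(x,\xi)e^{\ii N\xi\cdot(x_i-x)}P(\xi)\,d\vartheta(\xi)\Big\|\le CN^{-\rho/2}.
\]
For $|x-x_i|<1/8$, this bound follows from the smallness of $\chi_i$. Therefore,
\[
\Big\|\int M(N\xi)P(\xi)\,d\vartheta\Big\|\le CN^{-\rho/2}\bar\Lambda .
\]
By \eqref{eq:accuracy}, the matrix on the left is within $CN^r\bar b$ of $\int P\,d\vartheta$. The latter has trace at least one, and hence norm at least $1/n$.
\end{proof}

Curvature is not needed for a logarithmic loss. It is enough that the admissible output directions change with the frequency.

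\begin{proposition}\label{prop:log}
Let $K$ be $r$-rich on a patch $S$. Suppose that $A(\xi)P(\omega_0)\ne0$ for some $\omega_0\in S$ and $\xi\in V=\operatorname{span}S$. Then every structure-preserving linear estimator satisfies
\[
\bar\Lambda+N^r\bar b\ge c\log N,\qquad\forall N\ge2.
\]
\end{proposition}
\begin{proof}
The hypothesis forces $\dim V\ge2$. Let $\omega$ be uniform on a compact coordinate ball in $S$ around $\omega_0$, and let $\omega'$ be independent and uniform on the unit sphere of $V$. By continuity, $c_0=\E\|A(\omega')P(\omega)\|>0$. We claim that
\begin{equation}\label{eq:sublevel}
\Pr(|\omega\cdot v|\le u)\le Cu^{c},\qquad0<u\le1,
\end{equation}
uniformly over unit vectors $v\in V$, and likewise for $\omega'$.

Indeed, $\omega\cdot v$ is analytic and not identically zero on the connected manifold $S$. At each pair $(\omega,v)$, some directional derivative of finite order $l\ge0$ in local coordinates is therefore nonzero, and it stays bounded away from zero at nearby pairs. For $l=0$, small values do not occur nearby. For $l\ge1$, a function on an interval with $|g^{(l)}|\ge1$ satisfies $|\{|g|\le u\}|\le C_lu^{1/l}$ \cite{carbery}. Fubini's theorem and compactness now give \eqref{eq:sublevel}. In particular, $\E\big|\log|\omega\cdot v|\big|\le C$, and likewise for $\omega'$.

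Put $\varphi(a)=\int_1^2e^{\ii ua}du$. Since $|\varphi(a)-1|\le2|a|$ and $|\varphi(a)|\le2/|a|$, the sequence $(\varphi(2^ja))_{j\in\mathbb Z}$ differs from the indicator of $\{j:2^j|a|\le1\}$ by at most $8$ in $\ell^1$. Thus, for $a,a'\ne0$,
\[
\sum_j|\varphi(2^ja)-\varphi(2^ja')|\le17+\big|\log_2|a/a'|\big| .
\]
Apply this with $a=\omega\cdot(x_i-x)$ and $a'=\omega'\cdot(x_i-x)$. If $x_i-x\perp V$, the left side vanishes. Otherwise, its expectation is at most $C$ by \eqref{eq:sublevel}. For $M_j(\omega)=\int_1^2M(2^ju\omega)\,du$, we conclude that
\begin{equation}\label{eq:sum}
\sum_j\E\|M_j(\omega)-M_j(\omega')\|\le C\bar\Lambda .
\end{equation}

Next, test $\cA W_i=0$ against $\chi e^{-\ii\xi\cdot x}$ and isolate the terms in which no derivative falls on $\chi$. This gives $\|A(\xi)M(\xi)\|\le C|\xi|^{k-1}\bar\Lambda$ for $|\xi|\ge1$. Hence $\|A(\omega')M_j(\omega')\|\le C2^{-j}\bar\Lambda$ for $j\ge0$. Finally, write
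\begin{align*}
A(\omega')P(\omega)&=A(\omega')\big(I-M_j(\omega)\big)P(\omega)\\
&\quad+A(\omega')\big(M_j(\omega)-M_j(\omega')\big)P(\omega)\\
&\quad+A(\omega')M_j(\omega')P(\omega).
\end{align*}
Take norms and expectations, and sum over $0\le j<J=\lfloor\log_2N\rfloor$. By \eqref{eq:accuracy} and \eqref{eq:sum}, we obtain $c_0J\le CN^r\bar b+C\bar\Lambda$.
\end{proof}

\subsection{Kernel Ridge Regression}
We now bound the weights of KRR from above. Call $a$ a \emph{bump at scale $R$} if it is supported in $|\eta|\le2R$ in $\R^q$ and $\|\partial^\beta a\|\le R^{-|\beta|}$ for $|\beta|\le q+1$. Scaling and integration by parts give
\begin{equation}\label{eq:bump}
\|a^\vee\|_{L^1}\le C.
\end{equation}

The next estimate is classical when the eigenvalues of $F(\eta)$ have constant multiplicity \cite{sss}. That hypothesis fails in anisotropic media, and we know of no earlier proof for arbitrary crossings. Our proof does not diagonalize $F$. It uses o-minimality to count changes of monotonicity, an idea applied to oscillatory integrals in \cite{basu}.

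\begin{proposition}\label{prop:propagator}
Let $F_1,\dots,F_q$ be any real symmetric matrices. Let $a$ be a scalar bump at scale $R\ge1$ that vanishes for $|\eta|\le R/2$. Then
\[
\|(a\,e^{\ii tF})^\vee\|_{L^1}\le CR^{(q-1)/2},\qquad|t|\le1 .
\]
\end{proposition}
\begin{proof}
Let $G(t,\cdot)=(e^{-|\eta|/R}e^{\ii tF(\eta)})^\vee$. This is a smooth real matrix solution of the hyperbolic system. Radial integration shows that $G(t,z)$ is a constant multiple of
\[
\int_{|\omega|=1}\big((R^{-1}-\ii\,\omega\cdot z)I-\ii tF(\omega)\big)^{-q}\,d\omega .
\]
Thus each entry $g$ of $G$, and each derivative $\partial_jg=\partial g/\partial z_j$, is the integral over the sphere of a real rational function of $(\omega,t,z,R)$ that has no poles for $R>0$.

We use two facts. First, the integral of an integrable semialgebraic function with respect to some of its variables is definable in the structure $\R_{\rm an,exp}$ \cite{comte,cluckers}. Second, this structure is o-minimal, so the fibers of a definable set have a uniformly bounded number of connected components \cite{dries}. It follows that, on every line parallel to the $z_j$-axis, the sets $\{\partial_jg>0\}$ and $\{\partial_jg<0\}$ consist of at most $C$ intervals. Here $C$ does not depend on the line, on $t$, or on $R$. On almost every such line,
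\begin{align*}
\int|\partial_jg|\,dz_j&\le C\sup_{z_j}|g|\\
&\le C\Big(\int g^2dz_j\Big)^{1/4}\Big(\int(\partial_jg)^2dz_j\Big)^{1/4}.
\end{align*}
Since $e^{\ii tF}$ is unitary, Plancherel's theorem gives $\|g\|_{L^2}\le CR^{q/2}$ and $\|\partial_jg\|_{L^2}\le CR^{q/2+1}$. Integrating over the lines that meet a fixed cube $Q$ and applying H\"older's inequality, we obtain
\[
\|\partial_jg\|_{L^1(Q)}\le C\|g\|_{L^2}^{1/2}\|\partial_jg\|_{L^2}^{1/2}\le CR^{(q+1)/2}.
\]

For the complement of $Q$, note that $G(0,\cdot)$ is the Poisson kernel times $I$, so $\|\partial_jG(0,z)\|\le C|z|^{-q-2}$. By the local energy inequality, the $L^2$ norm of $\partial_jG(t,\cdot)$ on a unit ball is controlled by that of $\partial_jG(0,\cdot)$ on the concentric ball of radius $1+\max_{|\omega|=1}\|F(\omega)\|$. If $Q$ is large enough, summing over balls bounds the $L^1$ norm outside $Q$ by $C$. Hence $\|\partial_jG(t,\cdot)\|_{L^1}\le CR^{(q+1)/2}$.

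Finally, put $a_j=-\ii\eta_j|\eta|^{-2}e^{|\eta|/R}a$. Then $(ae^{\ii tF})^\vee=\sum_ja_j^\vee*\partial_jG$, and $\|a_j^\vee\|_{L^1}\le C/R$ by \eqref{eq:bump}.
\end{proof}

We apply KRR with a kernel $K'$ on a grid in a subspace $Z\cong\R^q$, in three cases:
\begin{enumerate}
\item $K'=K$ is \eqref{eq:KH}, $Z=\{t=0\}$, and $U_t=e^{\ii tF}$;
\item $K'=K$ is given by \eqref{eq:KC}, $Z=\R^d$, and $U_t=P$;
\item $K'$ is $I$ times the scalar Mat\'ern kernel with density $w=(1+|\eta|^2)^{-s}$, $s>d/2$, while $Z=\R^d$ and $U_t=I$.
\end{enumerate}
In the last two cases, $q=d$, $x=z$, and $t$ is absent. The third case treats each output independently, and the kernel $K$ of the ground truth may be any kernel \eqref{eq:kernel}. In all cases, $K'(x,z')=(2\pi)^q(wU_t)^\vee(z-z')$ for $z'\in Z$.

For $N\ge2$, put $a_N=w/(w+N^{-2s})$. We also regard $a_N$ as a function of $\xi$ through its component in $Z$. The chain rule gives
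\begin{equation}\label{eq:symbol}
|\partial^\beta a_N|\le C|\eta|^{-|\beta|}a_N(1-a_N),\quad1\le|\beta|\le q+1,
\end{equation}
where $|\eta|$ can be replaced by $1+|\eta|$ in cases 1 and 3.

\begin{lemma}\label{lem:grid}
In each of the three cases, and for every $\varepsilon>0$, there are a finite grid in $Z$ and $\lambda>0$ such that KRR with kernel $K'$ satisfies, for all $x\in\cX$,
\[
e(x)\le\Gamma\|1-a_N\|_{L^2(\mu)}+\bd\sup_{|t|\le1}\|(a_NU_t)^\vee\|_{L^1}+\varepsilon .
\]
\end{lemma}
\begin{proof}
Fix $N$. All limits below are uniform in $x\in\cX$. Let $W(z')=(a_NU_t)^\vee(z-z')$. Integration against $W$ over $Z$ maps each plane wave $e^{\ii\xi\cdot x}P(\xi)$ to $a_N$ times itself. As in \eqref{eq:split} and \eqref{eq:bias}, this continuous estimator satisfies the stated bound with $\varepsilon=0$. Since the unit ball of $\cH$ is bounded and equicontinuous, it suffices to approximate $W$ in $L^1$ by KRR weights spread over small grid cells.

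The operator $(\mathcal KG)(z')=\int_ZG(z'')K'(z'',z')\,dz''$ is bounded and positive semidefinite on $L^2(Z)$. Since $U_tU_0=U_t$, taking Fourier transforms gives
\[
(\tau+\mathcal K)W=K'(x,\cdot),\qquad\tau=(2\pi)^qN^{-2s}.
\]
The derivatives of $a_NU_t$ up to order $q+1$ are integrable. In case 1, this holds because all derivatives of $e^{\ii tF}$ are bounded by Duhamel's formula. In case 2, it uses $a_N=O(|\eta|^2)$ at the origin. Therefore $W(z')=O(|z'|^{-q-1})$.

Let $Q$ be a centered cube of side $\Theta$, and let $W_Q\in L^2(Q)$ solve $(\tau+1_Q\mathcal K)W_Q=1_QK'(x,\cdot)$. Then
\[
(\tau+1_Q\mathcal K)(W_Q-1_QW)=1_Q\mathcal K(1_{Z\setminus Q}W).
\]
The right side has $L^2$ norm $O(\Theta^{-q/2-1})$, and the inverse on the left has norm at most $1/\tau$. By the Cauchy--Schwarz inequality, $\|W_Q-W\|_{L^1}=O(1/\Theta)$.

Now fix $Q$, divide it into cubes of side $h$ with centers $x_i$, and take $\lambda=\tau h^{-q}$. By \eqref{eq:normal}, the step function with values $h^{-q}W_i(x)$ solves the equation for $W_Q$ with $K'$ replaced by its piecewise constant approximation. This approximation is positive semidefinite and converges uniformly as $h\to0$. The step functions thus converge to $W_Q$ in $L^2(Q)$, and hence in $L^1$.
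\end{proof}

As a baseline, we first record what happens when the coupling is ignored.

\begin{proposition}\label{prop:scalar}
Let Assumption~\ref{as:bounds} hold for any kernel \eqref{eq:kernel}. Independent scalar Mat\'ern KRR, with suitable inputs and regularization, satisfies $\sup_\cX e\le C\bd$.
\end{proposition}
\begin{proof}
Let $\phi_N=\phi_0(\cdot/N)$, where $\phi_0$ is a smooth cutoff equal to one on the unit ball. Write
\[
a_N=\phi_N-\phi_N(1-a_N)+(1-\phi_N)a_N .
\]
Split the last two terms into dyadic pieces at scales $R\ge1$. By \eqref{eq:symbol}, these are bumps multiplied by $C(R/N)^{2s}$ for $R\le CN$, and by $C(N/R)^{2s}$ for $R\ge cN$, respectively. Hence \eqref{eq:bump} gives $\|a_N^\vee\|_{L^1}\le C$. Moreover, $\|1-a_N\|_{L^2(\mu)}\to0$ by dominated convergence. Now apply Lemma~\ref{lem:grid} with large $N$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:wave}
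Let Assumption~\ref{as:bounds} hold for the hyperbolic kernel \eqref{eq:KH}, with $\Gamma/\bd$ sufficiently large. If the matrices $F_j$ commute, then $E_{\rm KRR}\le C\bd$. Otherwise, $\rho\ge1$ and
\[
c\,\Gamma\Big(\frac\bd\Gamma\Big)^{\frac{2r}{2r+\rho}}\le E_{\rm lin}\le E_{\rm KRR}\le C\,\Gamma\Big(\frac\bd\Gamma\Big)^{\frac{2r}{2r+q-1}}.
\]
The two rates coincide if $\rho=q-1$, and in particular for every noncommuting system in two space dimensions.
\end{theorem}

The matrices commute exactly when an orthogonal change of output coordinates splits the system into scalar transport equations. Thus the loss occurs precisely when the outputs cannot be decoupled. In that case, the best structure-preserving linear estimator is worse than the baseline of Proposition~\ref{prop:scalar} by a power of $\Gamma/\bd$.

\begin{remark}[Role of the inputs]
The upper bound uses samples at a single time. When $\rho=q-1$, the lower bound shows that measurements throughout space-time improve on this by at most a constant factor. The lower bound also holds for the average of $e(x)$ over $\cX$, so it is not caused by a few exceptional query points.
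\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:wave}]
If the $F_j$ commute, then $(a_Ne^{\ii tF})^\vee$ is diagonal in a common eigenbasis, and its entries are translates of $a_N^\vee$. The proof of Proposition~\ref{prop:scalar} then applies in case 1.

If $\rho=0$, all eigenvalues are linear in $\eta$ on some open set. The characteristic polynomial of $F(\eta)$ then splits into linear factors for all $\eta$. Symmetric matrices with this property commute \cite{motzkin}. Hence $\rho\ge1$ in the noncommuting case.

For the lower bound, choose $N$ with $\Gamma N^{-r}=\bd N^{\rho/2}$. Proposition~\ref{prop:power} and \eqref{eq:split} give
\[
c\,\Gamma N^{-r}\le\bd\bar\Lambda+\Gamma\bar b\le(n+1)\int_\cX e(x)\,dx .
\]

For the upper bound, $(1-a_N)^2w\le\min\{w,N^{-2s}\}$ implies
\begin{equation}\label{eq:krrbias}
\|1-a_N\|_{L^2(\mu)}\le CN^{-r}.
\end{equation}
Split $a_N$ dyadically. Use \eqref{eq:bump} for the piece near the origin, and use \eqref{eq:symbol} and Proposition~\ref{prop:propagator} for the others. Summing over $R=1,2,4,\dots$ gives
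\begin{align*}
\|(a_Ne^{\ii tF})^\vee\|_{L^1}&\le C\sum_R\min\{1,(N/R)^{2s}\}R^{\frac{q-1}2}\\
&\le CN^{\frac{q-1}2}.
\end{align*}
The result follows from Lemma~\ref{lem:grid} with $\Gamma N^{-r}=\bd N^{(q-1)/2}$.
\end{proof}

We turn to general systems. Call $\cA$ \emph{flat} if $\{(\xi,v):A(\xi)v=0\}$ is a finite union of products $V\times Y$ of linear subspaces. For every $\cA$, the unit vectors $\omega$ with $P(\omega)\ne0$ form a semialgebraic set, which is a finite union of patches of finite volume \cite{bochnak}. Call $K$ \emph{$r$-rich} if it is $r$-rich on every patch of such a decomposition.

\begin{theorem}\label{thm:log}
Let Assumption~\ref{as:bounds} hold for an $r$-rich kernel, with $\Gamma/\bd$ sufficiently large.
\begin{enumerate}
\item If $\cA$ is not flat, then $E_{\rm lin}\ge c\,\bd\log(\Gamma/\bd)$.
\item For a non-algebraic constraint of constant rank with the kernel \eqref{eq:KC},
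\[
c\,\bd\log(\Gamma/\bd)\le E_{\rm lin}\le E_{\rm KRR}\le C\,\bd\log(\Gamma/\bd).
\]
\item If $\cA$ is flat, then $E_{\rm lin}\le C\bd$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Suppose that no patch $S$ of the decomposition satisfies the hypothesis of Proposition~\ref{prop:log}. Then, for each $S$ and each $\xi\in\operatorname{span}S$, the matrix $A(\xi)$ annihilates $Y_S=\sum_{\omega\in S}\ker A(\omega)$. The products $\operatorname{span}S\times Y_S$, together with $\R^d\times\{0\}$ and $\{0\}\times\R^n$, then show that $\cA$ is flat. Hence the proposition applies to some patch. Take $N=(\Gamma/\bd)^{1/r}$ and use \eqref{eq:split}.

2) The lower bound follows in the same way, with $S$ the whole sphere. By \eqref{eq:symbol}, the dyadic piece of $a_NP$ at scale $R=2^j$, $j\in\mathbb Z$, is a bump multiplied by
\[
C\min\{1,\ R^2N^{2s},\ (N/R)^{2s}\}.
\]
Thus $\|(a_NP)^\vee\|_{L^1}\le C\log N$. The estimate \eqref{eq:krrbias} holds as before, and Lemma~\ref{lem:grid} applies with $N=(\Gamma/\bd)^{1/r}$.

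3) Let $\mathcal V$ consist of $\R^d$ and all intersections of the subspaces $V$ in the definition of flatness. For $V\in\mathcal V$, let $P_V$ be the orthogonal projector onto $Y_V=\bigcap_{\xi\in V}\ker A(\xi)$. By flatness, $P(\xi)=P_V$ for the smallest $V\in\mathcal V$ containing $\xi$. Define $Q_V=P_V-\sum_{V'\supsetneq V}Q_{V'}$ recursively. Then $Q_V$ has range in $Y_V$, and $\sum_{V\ni\xi}Q_V=P(\xi)$.

Let $\Pi_V$ be the orthogonal projector onto $V$, and let $\zeta_V$ be uniform on the unit ball of $V^\perp$. For a continuous function $y$, set
\[
\hat f(x)=\sum_{V\in\mathcal V}Q_V\,\E\,y(\Pi_Vx+\Theta\zeta_V).
\]
Each term depends only on $\Pi_Vx$ and has values in $Y_V$, so $\cA\hat f=0$. For $y=e^{\ii\xi\cdot x}P(\xi)$, the terms with $\xi\in V$ sum to $y(x)$, and the others tend to zero uniformly in $x$ as $\Theta\to\infty$. By dominated convergence, the bias tends to zero. Fix a large $\Theta$, and take for $y$ the piecewise multilinear interpolant of the data on a large, fine grid. The bias is then arbitrarily small, while $\Lambda(x)\le\sum_V\|Q_V\|$.
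\end{proof}

\subsection{Nonlinear Estimators}
The loss can be avoided by fitting the data only up to the noise bound:
\begin{equation}\label{eq:tube}
\hat f=\arg\min_{g\in\cH}\|g\|_\cH\quad\text{s.t.}\quad\|g(x_i)-y_i\|\le\bd,\ \forall i.
\end{equation}
This convex problem is feasible under Assumption~\ref{as:bounds}, and its solution satisfies the PDE. That estimators of this kind are nearly optimal is a basic principle of optimal recovery \cite{rivlin}. We now determine how many samples they need and show that they cannot be uniformly stable. The latter argument is a quantitative version of the linearization of Lipschitz projections by averaging \cite{lindenstrauss,begun}.

\begin{theorem}\label{thm:nonlinear}
Let $K$ be \eqref{eq:KH} with noncommuting $F_j$, or \eqref{eq:KC} with a non-algebraic constraint.
\begin{enumerate}
\item For $\Gamma/\bd$ sufficiently large, the estimator \eqref{eq:tube} attains $\sup_\cX e\le C\bd$ on a grid of at most $C(\Gamma/\bd)^{d/r}$ points in $\cX$. Any estimator with $\sup_\cX e\le C_0\bd$ needs at least $c(\Gamma/\bd)^{d/r}$ samples, where $c$ and the threshold on $\Gamma/\bd$ may depend on $C_0$.
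\item Consider any structure-preserving estimator with inputs in $\cX$. Suppose that its error on $\cX$ is at most $\varepsilon$ for exact data and $\|f\|_\cH\le\Gamma$, and that it is $L$-Lipschitz from the norm $\max_i\|y_i\|$ to the uniform norm. If $\Gamma/\varepsilon$ is sufficiently large, then $L\ge c(\Gamma/\varepsilon)^\kappa$ for \eqref{eq:KH}, with $\kappa=\kappa(r,\rho,d)>0$, and $L\ge c\log(\Gamma/\varepsilon)$ for \eqref{eq:KC}.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Both kernels satisfy $\mu\{|\xi|\ge N\}\le CN^{-2r}$. Consider piecewise tensor-product polynomial interpolation of a fixed degree $l\ge r$ on a grid of spacing $h$ in $\cX$. It has $\Lambda\le C$ and $\|D_x(\xi)\|\le C\min\{1,(h|\xi|)^{l+1}\}$. By \eqref{eq:bias}, every $g\in\cH$ therefore satisfies
\begin{equation}\label{eq:sampling}
\sup_\cX\|g\|\le Ch^r\|g\|_\cH+C\max_{\rm grid}\|g\|.
\end{equation}
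The function $g=\hat f-f$ has RKHS norm at most $2\Gamma$ and grid values of norm at most $2\bd$. Taking $h$ of order $(\bd/\Gamma)^{1/r}$ proves the first claim.

For the second claim, note that both kernels are $r$-rich on a patch that spans $\R^d$. Take $\omega$ and $\varphi$ as in the proof of Proposition~\ref{prop:log}, and let $v$ be a unit eigenvector of $\E P(\omega)$ for its largest eigenvalue. Put
\[
g(x)=2nC_0\bd\,\operatorname{Re}\E\big[\varphi(N\omega\cdot x)P(\omega)v\big].
\]
For $u$ uniform on $[1,2]$, the law of $Nu\omega$ has density at most $CN^{2r}$ with respect to $\mu$. This density has $L^2(\mu)$ norm at most $CN^r$. Hence $\|g\|_\cH\le\Gamma$ for $N=c(\Gamma/\bd)^{1/r}$.

Moreover, $\|g(0)\|\ge2C_0\bd$, while \eqref{eq:sublevel} and the decay of $\varphi$ give $\|g(x)\|\le\bd$ for $|x|\ge C/N$. If $m<cN^d$, some $x_0\in\cX$ is at distance at least $C/N$ from every input. Both functions $\pm g(\cdot-x_0)$ are then compatible with zero data, so $e(x_0)\ge2C_0\bd$.

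2) Convolve the estimator, as a function of the data, with a smooth density of very small support. This gives a smooth, $L$-Lipschitz, structure-preserving map $T$ with error at most $2\varepsilon$. We write $Tf$ for its value on the exact samples of $f$.

Let $N=(\Gamma/\varepsilon)^{2/(2r+3d)}$, and take an auxiliary grid in $\cX$ with spacing of order $1/N$. Let $g_1,\dots,g_J$ be an orthonormal basis of the span of the kernel sections at this grid, so that $J\le CN^d$. With $\zeta_j$ independent and uniform on $[-\Gamma/J,\Gamma/J]$, define the averaged derivative
\[
T_0=\E\,T'\Big(\sum_j\zeta_jg_j\Big).
\]
This is a structure-preserving linear estimator of norm at most $L$, so $\Lambda(x)\le nL$. Integrating first in $\zeta_j$ expresses $T_0g_j$ as an average of difference quotients of $T$. Thus $\sup_\cX\|T_0g_j-g_j\|\le2J\varepsilon/\Gamma$.

Every $f$ in the unit ball of $\cH$ equals $\sum_jc_jg_j+f_0$, where $\sum_j|c_j|\le\sqrt J$, $\|f_0\|_\cH\le1$, and $f_0$ vanishes on the auxiliary grid. By \eqref{eq:sampling}, $\sup_\cX\|f_0\|\le CN^{-r}$. Since the inputs lie in $\cX$, the bias of $T_0$ satisfies
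\[
b(x)\le2J^{3/2}\varepsilon/\Gamma+C(1+L)N^{-r}\le C(1+L)N^{-r}.
\]
For \eqref{eq:KC}, Proposition~\ref{prop:log} gives $1+L\ge c\log N$. For \eqref{eq:KH}, Proposition~\ref{prop:power} at the frequency $N^{2r/(2r+\rho)}$ gives $1+L\ge cN^{r\rho/(2r+\rho)}$.
\end{proof}

The proof of the second part uses the estimator only in an arbitrarily small neighborhood of the exact data. It therefore applies to \eqref{eq:tube}, with $\varepsilon=C\bd$.

\section{Examples}
We evaluate the rates analytically in two scenarios. In both, independent scalar KRR attains an error of order $\bd$.

\subsection{Two-Dimensional Incompressible Flow}
Let $d=n=2$ and $\cA f=\operatorname{div}f$. Then $P(\xi)=I-\xi\xi^\top/|\xi|^2$, and \eqref{eq:KC} gives the usual divergence-free kernel $(\nabla\nabla^\top-\Delta I)G$, where $G$ is a scalar Mat\'ern kernel. By Theorem~\ref{thm:log}, the best error of KRR has order $\bd\log(\Gamma/\bd)$. No other divergence-free kernel improves this order on the same class of flows. The same conclusion holds for divergence-free and curl-free fields in every dimension $d\ge2$.

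The obstruction comes from derivatives in the input. The separable kernels in the experiments of \cite{wang} impose no differential constraint, and our lower bounds do not apply to them.

\subsection{Electromagnetic Fields}
Consider the six evolution equations of Maxwell in a medium with unit permeability and permittivity $\operatorname{diag}(a_1,a_2,a_3)^{-1}$, where $a_j>0$. After rescaling the electric field, they form a symmetric hyperbolic system with $q=3$.

In an isotropic medium, $\sqrt{a_1}|\eta|$ is an eigenvalue, so $\rho=2$. Otherwise, order the axes so that $a_1\ne a_2$. Near $\eta=(0,0,1)$, Fresnel's equation has a simple positive root $\alpha$ with
\[
\alpha^2=a_3\eta_1^2+a_1\eta_2^2+a_1\eta_3^2+O\big((\eta_1^2+\eta_2^2)^2\big),
\]
so again $\rho=2$. The eigenvalues meet along the optic axes, which Proposition~\ref{prop:propagator} permits.

For every such medium, both $E_{\rm lin}$ and $E_{\rm KRR}$ therefore have order $\Gamma^{1/(r+1)}\bd^{r/(r+1)}$. For $H^2$ initial data, $r=1/2$ and the rate is $\Gamma^{2/3}\bd^{1/3}$. At this rate, a tenfold gain in accuracy requires a thousandfold reduction of the noise.

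\section{Conclusion}
In this work, we quantify the effect of exact PDE constraints on learning under bounded noise. For the kernels considered, structure-preserving linear estimators lose a power of the noise level on noncommuting symmetric hyperbolic systems, and a logarithm on non-algebraic constraints of constant rank. KRR is optimal among them in the constant-rank case and whenever $\rho=q-1$. A convex nonlinear estimator restores the order $\bd$, at the cost of a diverging Lipschitz constant.

The exact exponent for $1\le\rho<q-1$ remains open. Our upper bounds for KRR use dense grids extending beyond $\cX$, and we have not optimized their size. Future work includes penalized constraints, lower-order terms, and variable coefficients.

\begin{thebibliography}{99}
\bibitem{maddalena} E.~T. Maddalena, P.~Scharnhorst, and C.~N. Jones, ``Deterministic error bounds for kernel-based learning techniques under bounded noise,'' \emph{Automatica}, vol.~134, p.~109896, 2021.
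\bibitem{scharnhorst} P.~Scharnhorst, E.~T. Maddalena, Y.~Jiang, and C.~N. Jones, ``Robust uncertainty bounds in reproducing kernel Hilbert spaces: A convex optimization approach,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~5, 2023.
\bibitem{lahr} A.~Lahr, A.~Scampicchio, J.~K\"ohler, and M.~N. Zeilinger, ``Optimal uncertainty bounds for multivariate kernel regression under bounded noise: A Gaussian process-based dual function,'' arXiv:2603.16481, 2026.
\bibitem{wang} W.~Wang and C.~N. Jones, ``Robust error bounds for vector-valued kernel ridge regression,'' arXiv:2609.19443, 2026.
\bibitem{narcowich} F.~J. Narcowich and J.~D. Ward, ``Generalized Hermite interpolation via matrix-valued conditionally positive definite functions,'' \emph{Math. Comp.}, vol.~63, pp.~661--687, 1994.
\bibitem{jidling} C.~Jidling, N.~Wahlstr\"om, A.~Wills, and T.~B. Sch\"on, ``Linearly constrained Gaussian processes,'' in \emph{Advances in Neural Information Processing Systems}, 2017.
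\bibitem{harkonen} M.~H\"ark\"onen, M.~Lange-Hegermann, and B.~Rai\c{t}\u{a}, ``Gaussian process priors for systems of linear partial differential equations with constant coefficients,'' in \emph{Int. Conf. on Machine Learning}, 2023.
\bibitem{doumeche24} N.~Doum\`eche, F.~Bach, G.~Biau, and C.~Boyer, ``Physics-informed machine learning as a kernel method,'' in \emph{Conf. on Learning Theory}, 2024.
\bibitem{doumeche26} N.~Doum\`eche, ``Minimax rates for imperfect physics-informed regression,'' arXiv:2610.29532, 2026.
\bibitem{partington} J.~R. Partington, ``Robust identification in $H_\infty$,'' \emph{J. Math. Anal. Appl.}, vol.~166, pp.~428--441, 1992.
\bibitem{gu} G.~Gu and P.~P. Khargonekar, ``Linear and nonlinear algorithms for identification in $H_\infty$ with error bounds,'' \emph{IEEE Trans. Autom. Control}, vol.~37, pp.~953--963, 1992.
\bibitem{chen} J.~Chen and G.~Gu, ``Worst-case asymptotic properties of $H_\infty$ identification,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~49, pp.~437--446, 2002.
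\bibitem{henkin} G.~M. Henkin, ``Impossibility of a uniform homeomorphism between spaces of smooth functions of one and of $n$ variables ($n\ge2$),'' \emph{Mat. Sb.}, vol.~74, 1967.
\bibitem{curca} E.~Curc\u{a} and M.~Wojciechowski, ``Nonexistence of Henkin type projections via a Wiener theorem for multipliers,'' arXiv:2604.23161, 2026.
\bibitem{brenner66} P.~Brenner, ``The Cauchy problem for symmetric hyperbolic systems in $L_p$,'' \emph{Math. Scand.}, vol.~19, pp.~27--37, 1966.
\bibitem{brenner73} P.~Brenner, ``The Cauchy problem for systems in $L_p$ and $L_{p,\alpha}$,'' \emph{Ark. Mat.}, vol.~11, pp.~75--101, 1973.
\bibitem{sss} A.~Seeger, C.~D. Sogge, and E.~M. Stein, ``Regularity properties of Fourier integral operators,'' \emph{Ann. of Math.}, vol.~134, pp.~231--251, 1991.
\bibitem{kamotski} I.~Kamotski and M.~Ruzhansky, ``Regularity properties, representation of solutions, and spectral asymptotics of systems with multiplicities,'' \emph{Comm. Partial Differential Equations}, vol.~32, pp.~1--35, 2007.
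\bibitem{micchelli} C.~A. Micchelli and M.~Pontil, ``On learning vector-valued functions,'' \emph{Neural Computation}, vol.~17, pp.~177--204, 2005.
\bibitem{rudin} W.~Rudin, ``Projections on invariant subspaces,'' \emph{Proc. Amer. Math. Soc.}, vol.~13, pp.~429--432, 1962.
\bibitem{littman} W.~Littman, ``Fourier transforms of surface-carried measures and differentiability of surface averages,'' \emph{Bull. Amer. Math. Soc.}, vol.~69, pp.~766--770, 1963.
\bibitem{stein} E.~M. Stein, \emph{Harmonic Analysis}. Princeton University Press, 1993.
\bibitem{carbery} A.~Carbery, M.~Christ, and J.~Wright, ``Multidimensional van der Corput and sublevel set estimates,'' \emph{J. Amer. Math. Soc.}, vol.~12, pp.~981--1015, 1999.
\bibitem{basu} S.~Basu, S.~Guo, R.~Zhang, and P.~Zorin-Kranich, ``A stationary set method for estimating oscillatory integrals,'' arXiv:2103.08844, 2021.
\bibitem{comte} G.~Comte, J.-M. Lion, and J.-P. Rolin, ``Nature log-analytique du volume des sous-analytiques,'' \emph{Illinois J. Math.}, vol.~44, pp.~884--888, 2000.
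\bibitem{cluckers} R.~Cluckers and D.~J. Miller, ``Stability under integration of sums of products of real globally subanalytic functions and their logarithms,'' \emph{Duke Math. J.}, vol.~156, pp.~311--348, 2011.
\bibitem{dries} L.~van den Dries and C.~Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol.~84, pp.~497--540, 1996.
\bibitem{motzkin} T.~S. Motzkin and O.~Taussky, ``Pairs of matrices with property L,'' \emph{Trans. Amer. Math. Soc.}, vol.~73, pp.~108--114, 1952.
\bibitem{bochnak} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{rivlin} C.~A. Micchelli and T.~J. Rivlin, ``A survey of optimal recovery,'' in \emph{Optimal Estimation in Approximation Theory}. Plenum, 1977, pp.~1--54.
\bibitem{lindenstrauss} J.~Lindenstrauss, ``On nonlinear projections in Banach spaces,'' \emph{Michigan Math. J.}, vol.~11, pp.~263--287, 1964.
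\bibitem{begun} B.~Begun, ``A remark on almost extensions of Lipschitz functions,'' \emph{Israel J. Math.}, vol.~109, pp.~151--155, 1999.
\end{thebibliography}

\end{document}
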